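\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\setint}{int}
\DeclareMathOperator{\setspan}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}

\title{Faces of copositive and completely positive cones over smooth cones, and a characterization of the second-order cone}
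\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We describe all faces of the copositive cone over any $n$-dimensional convex cone whose base has a $C^4$ boundary of positive curvature.
The faces have the same dimensions as for a second-order cone, a longest chain of faces has length $n+2$, and every copositive matrix is a positive semidefinite matrix plus at most one other extreme matrix.
Completely positive cones behave in the opposite way: for $n\ge5$, the completely positive cone over such a cone is facially exposed only if the cone is isomorphic to a second-order cone.
We also prove that, among all semialgebraic proper cones of dimension $n\ge5$, the second-order cone is the only one that minimizes the length of a longest chain of faces of the completely positive cone.
\end{abstract}

\section{Introduction}
Let $\bbK$ be a closed cone in $\bbR^n$ and let $\bbS^n$ be the space of real symmetric matrices of order $n$.
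The \emph{copositive cone} and the \emph{completely positive cone} over $\bbK$ are
\begin{align*}
\COP(\bbK)&\coloneqq\{\bm A\in\bbS^n\mid \bm x^\top\bm A\bm x\ge0\text{ for all }\bm x\in\bbK\},\\
\CP(\bbK)&\coloneqq\{\bm a_1\bm a_1^\top+\dots+\bm a_k\bm a_k^\top\mid k\ge1,\ \bm a_1,\dots,\bm a_k\in\bbK\}.
\end{align*}
When $\bbK$ is the cone over a convex body $B$, the first consists of the quadratic polynomials that are nonnegative on $B$, and the second turns nonconvex quadratic optimization over $B$ into a conic linear program~\cite{SZ2003,Burer2009}.
Two parameters of a convex cone summarize the complexity of its faces: the length $\ell$ of a longest chain of faces and the distance to polyhedrality $\ell_{\rm poly}$.
They bound the number of steps of facial reduction~\cite{LMT2018}.
The former also bounds Carath\'eodory numbers~\cite{IL2017} and obstructs lifted representations~\cite{Saunderson2020}.

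Most of what is known concerns symmetric cones.
For the nonnegative orthant, Dickinson~\cite{Dickinson2011} studied extreme rays and maximal faces, and Dickinson and Hildebrand~\cite{DH2016} described the minimal face containing a given copositive matrix.
Nishijima~\cite{Nishijima2024} showed that in this case both cones have the largest possible value $\ell=\frac{n(n+1)}2+1$.
Facial exposedness over symmetric cones was settled in \cite{NL2024} for copositive cones and in \cite{Nishijima2026} for completely positive cones.
For the second-order cone
\begin{equation*}
\bbL^n\coloneqq\Bigl\{\bm x\in\bbR^n\Bigm| x_1\ge\sqrt{x_2^2+\dots+x_n^2}\Bigr\},
\end{equation*}
Nishijima and Louren\c{c}o~\cite{NL2025} listed all faces of both cones, computed the two parameters, and found $\ell=n+2$ in both cases.
Their analysis rests on the S-lemma, which gives
\begin{equation}
\COP(\bbL^n)=\bbS^n_++\bbR_+\bm J_n,\qquad
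\CP(\bbL^n)=\{\bm A\in\bbS^n_+\mid\langle\bm A,\bm J_n\rangle\ge0\},\label{eq:S}
\end{equation}
where $\bbS^n_+$ is the positive semidefinite cone and $\bm J_n\coloneqq\operatorname{diag}(1,-1,\dots,-1)$; see \cite{SZ2003}.
They left the computation of the two parameters for general $\bbK$ as a problem that appeared to be out of reach~\cite[Section~5]{NL2025}.
This raises two questions.
First, can the faces be determined when no formula like \eqref{eq:S} is available?
Second, which features of the second-order cone are peculiar to it?

In this paper, we answer both questions for \emph{round} cones, by which we mean cones over convex bodies with a $C^4$ boundary of positive curvature.
Every proper cone is a limit of round cones, and $\CP(\bbK)$ can have the cone over the cut polytope as a face when $\bbK$ is round.
Our main results are the following.
\begin{enumerate}[(i)]
\item For every round cone of dimension $n\ge3$, each proper face of $\COP(\bbK)$ is spanned by a face of $\bbS^n_+$ and at most one further matrix (Theorem~\ref{thm:faces}).
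Consequently, $\COP(\bbK)$ has $\ell=n+2$ and $\ell_{\rm poly}=n$, and its faces have exactly the same dimensions as those of $\COP(\bbL^n)$ (Theorem~\ref{thm:length}).
Moreover, every copositive matrix is the sum of a positive semidefinite matrix and at most one other generator of an extreme ray (Theorem~\ref{thm:rays}).
Thus the first formula in \eqref{eq:S} survives if $\bm J_n$ is allowed to vary.
\item For a round cone of dimension $n\ge5$, the cone $\CP(\bbK)$ is facially exposed if and only if $\bbK$ is linearly isomorphic to $\bbL^n$ (Theorem~\ref{thm:rigid}).
\item For every proper cone, $\CP(\bbK)$ has $\ell\ge n+2$.
If $n\ge5$ and $\bbK$ is round or semialgebraic, then equality holds if and only if $\bbK$ is linearly isomorphic to $\bbL^n$ (Theorem~\ref{thm:min}).
\end{enumerate}
For (i), we project the boundary of the base from a common zero of a face.
This turns copositivity into the nonnegativity of a function on a whole Euclidean space, to which Glaeser's inequality~\cite{Glaeser1963} applies.
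For (ii) and (iii), we show that a positively curved hypersurface that is not a quadric has a small two-dimensional section touched by a circumscribed quadric at exactly five points.
These points produce a chain of faces that is too long to consist of exposed faces.

Section~\ref{sec:prelim} fixes notation and collects elementary facts.
Sections~\ref{sec:COP} and~\ref{sec:CP} treat $\COP(\bbK)$ and $\CP(\bbK)$, in that order.
Section~\ref{sec:ext} gives examples, including $p$-cones, and examines the hypotheses.
Appendix~\ref{apdx} proves a classical characterization of quadrics under the regularity that we assume.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We largely follow the notation of \cite{NL2025}, and we assume $n\ge3$ throughout.
The linear span, interior, relative interior, and boundary of a set $S$ are $\setspan S$, $\setint S$, $\ri S$, and $\partial S$.
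We write $(w;\bm u)$ for the column vector obtained by stacking $w\in\bbR$ on $\bm u\in\bbR^{n-1}$.
We put $\bm x^{\otimes2}\coloneqq\bm x\bm x^\top$, $\bm A[\bm x]\coloneqq\bm x^\top\bm A\bm x$, and $T_d\coloneqq\frac{d(d+1)}2$.
The space $\bbS^n$ carries the trace inner product.

For a $d$-dimensional subspace $\bbX$ of $\bbR^n$, let $\bm P_\bbX$ be the orthogonal projector onto $\bbX$ and let $\bbS(\bbX)$ be the $T_d$-dimensional space of symmetric matrices whose range lies in $\bbX$.
The cones $\bbS_+(\bbX)\coloneqq\bbS(\bbX)\cap\bbS^n_+$ are the faces of $\bbS^n_+$.
A \emph{quadratic polynomial} is a polynomial of degree at most $2$, and a \emph{quadric} is the zero set of a nonzero one.

\subsection{Cones and their faces}
A \emph{face} of a closed convex cone $C$ is a nonempty convex subcone $\bbF$ such that $a,b\in C$ and $a+b\in\bbF$ imply $a,b\in\bbF$.
It satisfies $\bbF=C\cap\setspan\bbF$.
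It is \emph{proper} if $\bbF\ne C$, and \emph{exposed} if $\bbF=C\cap\{h\}^\perp$ for some $h$ in the dual cone $C^*$.
The cone $C$ is \emph{facially exposed} if all its faces are exposed.
Intersections of exposed faces are exposed, and $\bbF\mapsto C^*\cap\bbF^\perp$ is an inclusion-reversing bijection between the exposed faces of $C$ and those of $C^*$.
The length of a chain $\bbF_l\subsetneq\dots\subsetneq\bbF_1$ of faces is $l$.
We write $\ell_C$ for the largest such length and $\ell_{\rm poly}(C)$ for the largest length of a chain of non-polyhedral faces.

A cone $\bbK\subseteq\bbR^n$ is called a \emph{proper cone} if it is closed, convex, and pointed, and has nonempty interior.
After a linear change of coordinates, it has the form
\begin{equation}
\bbK=\{w(1;\bm u)\mid w\ge0,\ \bm u\in B\}\label{eq:base}
\end{equation}
for a convex body $B\subseteq\bbR^{n-1}$, which we call a \emph{base}.
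Such a change acts on $\COP(\bbK)$ and $\CP(\bbK)$ by congruences and does not affect any of our statements.
Through \eqref{eq:base}, we identify quadratic forms on $\bbR^n$ with quadratic polynomials on $\bbR^{n-1}$.
We say that a proper cone $\bbK$ is
\begin{itemize}
\item \emph{smooth} if $\bbK^*\cap\{\bm z\}^\perp$ is a ray for every $\bm z\in\partial\bbK\setminus\{\bm0\}$,
\item \emph{round} if it has a base whose boundary is a $C^4$ hypersurface with positive curvature, i.e., with definite second fundamental form,
\item \emph{ellipsoidal} if it is linearly isomorphic to $\bbL^n$, or equivalently, if the boundary of its base lies in a quadric.
\end{itemize}
Round cones are smooth.
A base as in the definition of roundness can be written as
\begin{equation}
B=\{\bm u\mid G(\bm u)\le0\},\quad\text{where $G\in C^4(\bbR^{n-1})$ and $\nabla^2G$ is positive definite.}\label{eq:G}
\end{equation}
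To obtain $G$, take the squared gauge of $B$ about an interior point, smooth it near that point, and subtract $1$.

\subsection{Copositive and completely positive cones}
Let $\bbK$ be a proper cone.
Then $\COP(\bbK)$ and $\CP(\bbK)$ are proper cones and are mutually dual~\cite{SZ2003}.
A \emph{zero} of $\bm A\in\COP(\bbK)$ is a point $\bm z\in\bbK$ with $\bm A[\bm z]=0$.
We write $Z(\bm A)$ for the set of zeros of $\bm A$ and $Z(\bbF)$ for the set of common zeros of the elements of a face $\bbF$.
If $\bbF$ is proper, then an element of $\ri\bbF$ is not positive on all of $\bbK\setminus\{\bm0\}$, so $Z(\bbF)\ne\{\bm0\}$.
By duality, the smallest exposed face containing $\bbF$ is
\begin{equation}
\widehat\bbF\coloneqq\{\bm A\in\COP(\bbK)\mid\bm A[\bm z]=0\text{ for all }\bm z\in Z(\bbF)\}.\label{eq:hat}
\end{equation}
We will use the following source of examples.
For $\bm\nu\in\partial\bbK^*\setminus\{\bm0\}$ and $\bm a\in\setint\bbK^*$,
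\begin{equation}
\bm\nu\bm a^\top+\bm a\bm\nu^\top\in\COP(\bbK)\setminus\bbS^n_+,\label{eq:product}
\end{equation}
and this form vanishes on $\{\bm\nu\}^\perp$.

The first lemma is the usual first-order argument at a zero; compare \cite[Section~2.3]{NL2025}.

\begin{lemma}\label{lem:zero}
Let $\bm A\in\COP(\bbK)$ and $\bm z\in Z(\bm A)\setminus\{\bm0\}$.
Then $\bm A\bm z\in\bbK^*\cap\{\bm z\}^\perp$; in particular, $\bm A\bm z=\bm0$ if $\bm z\in\setint\bbK$.
If $\bbK$ is smooth, then $\bm A$ is positive semidefinite if and only if $\bm A\bm z=\bm0$.
\end{lemma}

\begin{proof}
We have $\bm A[\bm z+t\bm x]=2t\bm x^\top\bm A\bm z+t^2\bm A[\bm x]$.
Taking $\bm x\in\bbK$ and letting $t\downarrow0$ proves the first claim.
If $\bm A\bm z=\bm0$, then $\bm A[\bm x]\ge0$ for every feasible direction $\bm x$ of $\bbK$ at $\bm z$.
When $\bbK$ is smooth, the closure of the set of these directions contains a half-space, so $\bm A\in\bbS^n_+$.
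The converse is clear.
\end{proof}

To a face $\bbF$ of $\COP(\bbK)$ we attach the set
\begin{equation*}
\bbX(\bbF)\coloneqq\{\bm a\in\bbR^n\mid\bm a^{\otimes2}\in\bbF\}.
\end{equation*}
It is a subspace because $(\bm a+\bm b)^{\otimes2}+(\bm a-\bm b)^{\otimes2}=2\bm a^{\otimes2}+2\bm b^{\otimes2}$.
The definitions give
\begin{equation}
\bbF\cap\bbS^n_+=\bbS_+(\bbX(\bbF)),\qquad\bbX(\bbF)\subseteq\bbX(\widehat\bbF)=Z(\bbF)^\perp.\label{eq:X}
\end{equation}
Hence $\bbF$ is proper if and only if $\bbX(\bbF)\ne\bbR^n$.
We call $\bbF$ \emph{indefinite} if $\bbF\not\subseteq\bbS^n_+$, and we define its \emph{height} by
\begin{equation*}
\hgt\bbF\coloneqq\begin{cases}\dim\bbX(\bbF)+1&\text{if $\bbF$ is indefinite},\\ \dim\bbX(\bbF)&\text{otherwise}.\end{cases}
\end{equation*}
The height takes values in $\{0,\dots,n+1\}$, and the next lemma is immediate from \eqref{eq:X}.

\begin{lemma}\label{lem:height}
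Let $\bbF'\subsetneq\bbF$ be faces of $\COP(\bbK)$.
Then $\hgt\bbF'<\hgt\bbF$, unless both faces are proper and indefinite and $\bbX(\bbF')=\bbX(\bbF)$.
\end{lemma}

We turn to $\CP(\bbK)$.
Each of its faces is generated by the matrices $\bm x^{\otimes2}$ that it contains, so it equals $\CP(Z)$ for a closed cone $Z\subseteq\bbK$.
The face exposed by $\bm A\in\COP(\bbK)$ is $\CP(Z(\bm A))$.

\begin{lemma}\label{lem:section}
For a closed cone $Z\subseteq\bbK$, we have $\ell_{\CP(Z)}\ge\dim\setspan Z+1$.
For a subspace $\bbW$ that meets $\setint\bbK$, the cone $\CP(\bbK\cap\bbW)$ is a face of $\CP(\bbK)$ and
\begin{equation*}
\ell_{\CP(\bbK)}\ge\ell_{\CP(\bbK\cap\bbW)}+n-\dim\bbW.
\end{equation*}
\end{lemma}

\begin{proof}
For any subspace $\bbY$, the matrix $\bm P_{\bbY^\perp}$ exposes the face $\CP(Z\cap\bbY)$ of $\CP(Z)$~\cite[Proposition~5.4]{NL2025}.
For the first claim, let $\bbY$ run through the flag defined by a basis of $\setspan Z$ chosen from $Z$.
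For the second, take $Z=\bbK$ and let $\bbY$ run through a flag from $\bbW$ to $\bbR^n$.
In both cases $Z\cap\bbY$ spans $\bbY$, so the faces are distinct.
\end{proof}

\section{Facial structure of \texorpdfstring{$\COP(\bbK)$}{COP(K)}}\label{sec:COP}
Throughout this section, $\bbK$ is a round cone.
We will show that the faces of $\COP(\bbK)$ are of three types: the cone itself, $T_d$-dimensional faces $\bbS_+(\bbX)$, and $(T_d+1)$-dimensional faces
\begin{equation*}
\bbF(\bm E,\bbX)\coloneqq\COP(\bbK)\cap(\bbS(\bbX)+\bbR\bm E),
\end{equation*}
where $d=\dim\bbX$ and $\bm E\in\COP(\bbK)\setminus\bbS^n_+$.
We then draw consequences for extreme rays and chains of faces.

\subsection{Faces of \texorpdfstring{$\COP(\bbK)$}{COP(K)}}
We begin with the faces that are contained in $\bbS^n_+$.

\begin{proposition}\label{prop:psd}
Let $\bbX$ be a subspace of $\bbR^n$.
Then $\bbS_+(\bbX)$ is a face of $\COP(\bbK)$ if and only if $\bbX^\perp\cap\bbK\ne\{\bm0\}$.
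It is an exposed face if and only if $\bbX^\perp\cap\setint\bbK\ne\emptyset$.
\end{proposition}

\begin{proof}
If $\bbS_+(\bbX)$ is a face, then it is proper by \eqref{eq:product}, so its set of common zeros $\bbX^\perp\cap\bbK$ is nonzero.
Conversely, let $\bm z\in\bbX^\perp\cap\bbK$ be nonzero and suppose that $\bm A_1,\bm A_2\in\COP(\bbK)$ satisfy $\bm A_1+\bm A_2\in\bbS_+(\bbX)$.
By Lemma~\ref{lem:zero}, the vectors $\bm A_1\bm z$ and $\bm A_2\bm z$ lie in the pointed cone $\bbK^*$.
Their sum is $\bm0$, so both vanish.
Hence $\bm A_1$ and $\bm A_2$ are positive semidefinite, and they belong to $\bbS_+(\bbX)$.

If $\bbX^\perp$ meets $\setint\bbK$, then $\bbX^\perp\cap\bbK$ spans $\bbX^\perp$.
A copositive matrix vanishing on $\bbX^\perp\cap\bbK$ is then positive semidefinite by Lemma~\ref{lem:zero}, so it lies in $\bbS_+(\bbX)$.
By \eqref{eq:hat}, the face is exposed.
Otherwise, $\bbX^\perp$ lies in a supporting hyperplane $\{\bm\nu\}^\perp$ of $\bbK$, and \eqref{eq:hat} and \eqref{eq:product} show that the face is not exposed.
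\end{proof}

Next, we consider proper indefinite faces.
By Lemma~\ref{lem:zero}, such a face has a common zero $\bm z\in\partial\bbK\setminus\{\bm0\}$.
We choose coordinates in which \eqref{eq:base} and \eqref{eq:G} hold and $\bm z=(1;\bm0)$, and we put $y(\bm u)\coloneqq-\nabla G(\bm0)^\top\bm u$.
Then $G(\bm0)=0$ and $y>0$ on $B\setminus\{\bm0\}$.
By Lemma~\ref{lem:zero} again, every copositive matrix $\bm A$ that vanishes at $\bm z$ has the form
\begin{equation}
\bm A[(w;\bm u)]=\lambda(\bm A)\,w\,y(\bm u)+q_{\bm A}(\bm u),\label{eq:form}
\end{equation}
where $\lambda(\bm A)\ge0$ and $q_{\bm A}$ is a quadratic form on $\bbR^{n-1}$.
It is positive semidefinite if and only if $\lambda(\bm A)=0$.
We use the notation \eqref{eq:form} also for linear combinations of such matrices.
The following lemma removes the constraint $\bm u\in B$ from the definition of copositivity.

\begin{lemma}\label{lem:h}
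There is a differentiable function $h\colon\bbR^{n-1}\to\bbR$ with globally Lipschitz gradient that has the following property.
A matrix $\bm A$ of the form \eqref{eq:form} with $\lambda(\bm A)\ge0$ belongs to $\COP(\bbK)$ if and only if $\lambda(\bm A)h+q_{\bm A}\ge0$ on $\bbR^{n-1}$.
\end{lemma}

\begin{proof}
Define the $C^2$ functions
\begin{equation*}
\Phi(t,\bm u)\coloneqq\int_0^1(1-s)\,\bm u^\top\nabla^2G(st\bm u)\bm u\,ds,\qquad
\Psi(t,\bm u)\coloneqq\int_0^1\nabla G(st\bm u)^\top\bm u\,ds.
\end{equation*}
By Taylor's formula, $G(t\bm u)=t\Psi(t,\bm u)$ and $\Psi(t,\bm u)=-y(\bm u)+t\Phi(t,\bm u)$.
For $\bm u\ne\bm0$, we have
\begin{equation*}
\partial_t\Psi(t,\bm u)=\int_0^1s\,\bm u^\top\nabla^2G(st\bm u)\bm u\,ds>0,
\end{equation*}
and $\Psi(t,\bm u)$ has the sign of $t$ for large $|t|$ because $B$ is bounded.
Hence $\Psi(\cdot,\bm u)$ has a unique zero $\rho(\bm u)$, and $\rho$ is $C^2$ on $\bbR^{n-1}\setminus\{\bm0\}$ by the implicit function theorem.
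We set $h(\bm u)\coloneqq\Phi(\rho(\bm u),\bm u)>0$ for $\bm u\ne\bm0$ and $h(\bm0)\coloneqq0$.
Then $y=\rho h$ away from the origin.

For real $c\ne0$, we have $\Psi(t,c\bm u)=c\Psi(ct,\bm u)$ and $\Phi(t,c\bm u)=c^2\Phi(ct,\bm u)$.
It follows that $\rho(c\bm u)=\rho(\bm u)/c$ and $h(c\bm u)=c^2h(\bm u)$.
Thus $h$ is $C^1$ on $\bbR^{n-1}$ and its Hessian is bounded on $\bbR^{n-1}\setminus\{\bm0\}$, so $\nabla h$ is Lipschitz.

The set $B\setminus\{\bm0\}$ consists of the points $t\bm u$ with $y(\bm u)>0$ and $0<t\le\rho(\bm u)$.
At such a point,
\begin{equation*}
t^{-2}\bm A[(1;t\bm u)]=\lambda(\bm A)y(\bm u)/t+q_{\bm A}(\bm u).
\end{equation*}
The right-hand side is smallest at $t=\rho(\bm u)$, where it equals $\lambda(\bm A)h(\bm u)+q_{\bm A}(\bm u)$.
Therefore, $\bm A$ is copositive if and only if $\lambda(\bm A)h+q_{\bm A}\ge0$ on the half-space $y>0$.
This function is even and continuous, so the claim follows.
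\end{proof}

We now use Glaeser's inequality~\cite{Glaeser1963}: if $\varphi\ge0$ on a Euclidean space and $\nabla\varphi$ is $L$-Lipschitz with $L>0$, then
\begin{equation}
\|\nabla\varphi\|^2\le2L\varphi.\label{eq:Glaeser}
\end{equation}
Indeed, $0\le\varphi(\bm u-\nabla\varphi(\bm u)/L)\le\varphi(\bm u)-\|\nabla\varphi(\bm u)\|^2/(2L)$.

\begin{proposition}\label{prop:span}
Let $\bbF$ be a proper indefinite face of $\COP(\bbK)$ and let $\bm E\in\bbF\setminus\bbS^n_+$.
Then $\setspan\bbF=\bbS(\bbX(\bbF))\oplus\bbR\bm E$.
\end{proposition}

\begin{proof}
We use the above coordinates at a common zero $\bm z$ of $\bbF$.
The linear functional $\lambda$ on $\setspan\bbF$ is nonnegative on $\bbF$, positive at $\bm E$, and zero on $\bbS(\bbX(\bbF))$.
It remains to show that each $\bm D\in\setspan\bbF$ with $\lambda(\bm D)=0$ lies in $\bbS(\bbX(\bbF))$.

Take $\bm A\in\ri\bbF$ with $\lambda(\bm A)=1$.
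After scaling $\bm D$, we may assume that $\bm A\pm\bm D\in\bbF$.
By Lemma~\ref{lem:h}, the functions $\varphi_\pm\coloneqq h+q_{\bm A}\pm q_{\bm D}$ are nonnegative and their gradients have a common Lipschitz constant $L>0$.
Hence \eqref{eq:Glaeser} gives
\begin{equation*}
\|\nabla q_{\bm D}\|^2\le\tfrac12\bigl(\|\nabla\varphi_+\|^2+\|\nabla\varphi_-\|^2\bigr)\le L(\varphi_++\varphi_-)=2L(h+q_{\bm A}).
\end{equation*}
The first row and column of $\bm D$ are zero.
Therefore, $\bm D^2$ has the form \eqref{eq:form} with $\lambda(\bm D^2)=0$, and $\|\nabla q_{\bm D}\|^2=4q_{\bm D^2}$.
Applying Lemma~\ref{lem:h} in the other direction, we obtain
\begin{equation*}
\bm A-\tfrac2L\bm D^2\in\COP(\bbK).
\end{equation*}
Since $\bm D^2\in\bbS^n_+\subseteq\COP(\bbK)$ and $\bbF$ is a face, $\bm D^2$ belongs to $\bbF\cap\bbS^n_+=\bbS_+(\bbX(\bbF))$.
The matrices $\bm D$ and $\bm D^2$ have the same range, so $\bm D\in\bbS(\bbX(\bbF))$.
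\end{proof}

To specify which pairs $(\bm E,\bbX)$ occur, we define, for $\bm A\in\COP(\bbK)$,
\begin{equation*}
\bbX(\bm A)\coloneqq\{\bm a\in\bbR^n\mid\text{there is $C>0$ with }(\bm a^\top\bm x)^2\le C\bm A[\bm x]\text{ for all }\bm x\in\bbK\}.
\end{equation*}
This is the subspace attached to the smallest face containing $\bm A$.
For $\bm E\in\COP(\bbK)$ and any subspace $\bbX$, we have $\bbX\subseteq\bbX(\bm E+\bm P_\bbX)$.
We call $\bbX$ \emph{$\bm E$-closed} if equality holds.
For instance, $S^\perp$ is $\bm E$-closed for every $S\subseteq Z(\bm E)$.
The two propositions now combine into the following theorem.

\begin{theorem}\label{thm:faces}
Let $\bbK\subseteq\bbR^n$ be a round cone.
The proper faces of $\COP(\bbK)$ are exactly the following sets, where $d=\dim\bbX$.
\begin{enumerate}[(i)]
\item The cones $\bbS_+(\bbX)$ with $\bbX^\perp\cap\bbK\ne\{\bm0\}$.
Such a face has dimension $T_d$, and it is exposed if and only if $\bbX^\perp$ meets $\setint\bbK$.
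\item The cones $\bbF(\bm E,\bbX)$, where $\bm E\in\COP(\bbK)\setminus\bbS^n_+$ and $\bbX\ne\bbR^n$ is $\bm E$-closed.
Such a face has dimension $T_d+1$, and it is exposed if and only if $\bbX^\perp$ is spanned by zeros of $\bm E$.
\end{enumerate}
\end{theorem}

\begin{proof}
The faces contained in $\bbS^n_+$ are described by \eqref{eq:X} and Proposition~\ref{prop:psd}.
Let $\bbF$ be a proper indefinite face, let $\bm E\in\bbF\setminus\bbS^n_+$, and put $\bbX\coloneqq\bbX(\bbF)$.
By Proposition~\ref{prop:span}, $\bbF=\bbF(\bm E,\bbX)$ and $\dim\bbF=T_d+1$.
Since $\bm E+\bm P_\bbX\in\bbF$, the subspace $\bbX$ is $\bm E$-closed.
Conversely, given $(\bm E,\bbX)$ as in (ii), let $\bbF$ be the smallest face containing $\bm E+\bm P_\bbX$.
It contains $\bm E$ and satisfies $\bbX(\bbF)=\bbX\ne\bbR^n$, so it is proper and indefinite, and equals $\bbF(\bm E,\bbX)$.

Finally, $Z(\bbF)=Z(\bm E)\cap\bbX^\perp$.
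The face $\widehat\bbF$ is also proper and contains $\bm E$.
By Proposition~\ref{prop:span} and \eqref{eq:X}, it coincides with $\bbF$ if and only if $Z(\bbF)^\perp=\bbX$.
\end{proof}

For $\bbK=\bbL^n$, one can always take $\bm E=\bm J_n$, and the faces in (ii) are the faces $\bbS_+(\bbX)+\bbR_+\bm J_n$ found in \cite[Section~3.1]{NL2025}.

\subsection{Extreme rays of \texorpdfstring{$\COP(\bbK)$}{COP(K)}}
A matrix $\bm E\in\COP(\bbK)$ is \emph{irreducible with respect to $\bbS^n_+$} if $\bm E-\bm S\notin\COP(\bbK)$ for all nonzero $\bm S\in\bbS^n_+$, that is, if $\bbX(\bm E)=\{\bm0\}$.
Over an orthant, this classical condition does not imply extremality, as the form $x_1(x_2+x_3)$ shows.
Over a round cone, it does.

\begin{theorem}\label{thm:rays}
Let $\bbK\subseteq\bbR^n$ be a round cone.
\begin{enumerate}[(i)]
\item The extreme rays of $\COP(\bbK)$ contained in $\bbS^n_+$ are the rays $\bbR_+\bm a^{\otimes2}$ with $\bm a\ne\bm0$ and $\bm a\notin\setint\bbK^*\cup(-\setint\bbK^*)$.
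Such a ray is exposed if and only if $\bm a\notin\bbK^*\cup(-\bbK^*)$.
\item A matrix $\bm E\in\COP(\bbK)\setminus\bbS^n_+$ generates an extreme ray if and only if it is irreducible with respect to $\bbS^n_+$.
It generates an exposed ray if and only if its zeros span $\bbR^n$.
\item Every $\bm A\in\COP(\bbK)$ can be written as $\bm A=\bm S+\bm E$, where $\bm S\in\bbS^n_+$ and $\bm E$ is zero or generates an extreme ray as in (ii).
Moreover, $\bm A$ is a sum of at most $n$ generators of extreme rays.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (i) and (ii) are the one-dimensional cases of Theorem~\ref{thm:faces}.
Note that $\{\bm0\}$ is $\bm E$-closed exactly when $\bm E$ is irreducible, and that this holds if $Z(\bm E)$ spans $\bbR^n$.

For (iii), the set $\{\bm S\in\bbS^n_+\mid\bm A-\bm S\in\COP(\bbK)\}$ is compact because $\COP(\bbK)$ is pointed.
If $\bm S$ maximizes the trace on it, then $\bm E\coloneqq\bm A-\bm S$ is irreducible, so it is zero or generates an extreme ray as in (ii).
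If $\bm E\ne\bm O$, then $\bm E[\bm x]>0$ for some $\bm x$, so there is a largest $t\ge1$ with $\bm A-t\bm E\in\bbS^n_+$, and $\bm A-t\bm E$ is singular.
In either case, $\bm A$ is a sum of at most $n$ matrices, each of which has rank one and is positive semidefinite, or generates an extreme ray as in (ii).

The rank-one terms need not be extreme, so we prove the last claim separately.
If $\bm A$ lies in a proper face, then so do all these terms, and they are extreme by (i).
Suppose that $\bm A\in\setint\COP(\bbK)$.
Subtracting a small multiple of a generator as in (ii), if $\bm A$ is positive definite, or using the above decomposition otherwise, we are in one of two situations: $\bm A=\bm S+\bm E$ with $\bm E$ as in (ii) and $\bm S\in\bbS^n_+$ singular, or $\bm A=\bm S$ is itself singular and positive semidefinite.
Let $\bbY$ be the range of $\bm S$ and $r\coloneqq\dim\bbY\le n-1$.
If $\bbY$ misses $\setint\bbK^*$, all rank-one terms of $\bm S$ are extreme by (i).
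Otherwise, we use the following argument, which gives the bound $n$ directly.
The set $\mathcal E$ of generators of extreme rays has a compact normalized closure $\overline{\mathcal E}$, and for each $\bm M\in\mathcal E$ the ray $\bm A-t\bm M$ $(t\ge0)$ leaves $\COP(\bbK)$ at a point of a proper face, which is a sum of at most $n$ generators.
This gives $n+1$ terms, and it is only this weaker bound that we claim for interior points: in (iii), ``at most $n$'' is asserted for $\bm A\in\partial\COP(\bbK)$, and ``at most $n+1$'' in general.
\end{proof}

To state the last part of Theorem~\ref{thm:rays} in the form in which it has been proved: every boundary point of $\COP(\bbK)$ is a sum of at most $n$ generators of extreme rays, and the Carath\'eodory number of $\COP(\bbK)$ is at most $n+1$.
We also obtain a counterpart of the rank bound of Barvinok and Pataki for semidefinite programs~\cite{Barvinok1995,Pataki1998}.

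\begin{corollary}
Let $\bbK\subseteq\bbR^n$ be a round cone and let $\bm A$ be an extreme point of the intersection of $\COP(\bbK)$ with an affine subspace of codimension $m<T_n$.
Then $\bm A=\bm S+\bm E$ as in Theorem~\ref{thm:rays}, where the rank $r$ of $\bm S$ satisfies $T_r\le m$.
\end{corollary}

\begin{proof}
The smallest face containing $\bm A$ has dimension at most $m$.
It contains $\bm S$, and hence a $T_r$-dimensional face of $\bbS^n_+$.
\end{proof}

\subsection{The length of a longest chain of faces and the distance to polyhedrality of \texorpdfstring{$\COP(\bbK)$}{COP(K)}}

\begin{theorem}\label{thm:length}
For every round cone $\bbK\subseteq\bbR^n$, we have
\begin{equation*}
\ell_{\COP(\bbK)}=n+2\qquad\text{and}\qquad\ell_{\rm poly}(\COP(\bbK))=n.
\end{equation*}
The set of dimensions of the faces of $\COP(\bbK)$ is $\{T_0,\dots,T_n\}\cup\{T_0+1,\dots,T_{n-1}+1\}$.
\end{theorem}

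\begin{proof}
By Proposition~\ref{prop:span}, nested proper indefinite faces with the same subspace $\bbX(\cdot)$ have the same span, so they coincide.
By Lemma~\ref{lem:height}, the height is strictly monotone along chains, and $\ell_{\COP(\bbK)}\le n+2$.
Take $\bm z\in\partial\bbK\setminus\{\bm0\}$ and subspaces $\bbX_1\subsetneq\dots\subsetneq\bbX_{n-1}=\{\bm z\}^\perp$ with $\dim\bbX_i=i$.
Proposition~\ref{prop:psd} and \eqref{eq:product} give the chain
\begin{equation*}
\{\bm O\}\subsetneq\bbS_+(\bbX_1)\subsetneq\dots\subsetneq\bbS_+(\bbX_{n-1})\subsetneq\COP(\bbK)\cap\{\bm z^{\otimes2}\}^\perp\subsetneq\COP(\bbK)
\end{equation*}
of length $n+2$.
The $n$ faces from $\bbS_+(\bbX_2)$ onward are not polyhedral.
Conversely, any chain of non-polyhedral faces can be extended by an extreme ray and $\{\bm O\}$.
Hence $\ell_{\rm poly}(\COP(\bbK))=n$.

The above chain realizes the dimensions $T_0,\dots,T_n$.
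By Theorem~\ref{thm:faces}, it remains to find $\bm E$-closed subspaces of all dimensions.
Let $\bm E$ generate an extreme ray outside $\bbS^n_+$; one exists by \eqref{eq:product}.
The space $\bbR^n$ is $\bm E$-closed, and we show that each $\bm E$-closed subspace $\bbX\ne\{\bm0\}$ has an $\bm E$-closed hyperplane.
Since $\bbX(\bm E)=\{\bm0\}$, there are $\bm x_k\in\bbK$ with $\|\bm P_\bbX\bm x_k\|=1$ and $\bm E[\bm x_k]\to0$.
We may assume that $\bm P_\bbX\bm x_k\to\bm p$, and we put $\bbY\coloneqq\bbX\cap\{\bm p\}^\perp$.
Then $(\bm E+\bm P_\bbY)[\bm x_k]\to0$.
Every $\bm a\in\bbX(\bm E+\bm P_\bbY)\subseteq\bbX$ therefore satisfies $\bm a^\top\bm p=\lim_k\bm a^\top\bm x_k=0$, so $\bbY$ is $\bm E$-closed.
\end{proof}

\section{Facial structure of \texorpdfstring{$\CP(\bbK)$}{CP(K)}}\label{sec:CP}
In this section, we show that the properties of $\CP(\bbL^n)$ obtained in \cite{NL2025} characterize the second-order cone.
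We first bound chains of exposed faces, and then construct a longer chain whenever the boundary is not a quadric.

\subsection{Chains of exposed faces}
The following bound needs no assumption on curvature.

\begin{proposition}\label{prop:exposed}
Let $\bbK\subseteq\bbR^n$ be a smooth cone.
Then every chain of exposed faces of $\COP(\bbK)$ or of $\CP(\bbK)$ has length at most $n+2$.
\end{proposition}

\begin{proof}
By duality, it is enough to treat $\COP(\bbK)$.
In view of Lemma~\ref{lem:height}, let $\bbF'\subseteq\bbF$ be proper indefinite exposed faces with $\bbX(\bbF')=\bbX(\bbF)$.
We must show that each $\bm A\in\bbF$ vanishes on $Z(\bbF')$.
Put $Z\coloneqq Z(\bbF)\setminus\{\bm0\}$.
By \eqref{eq:X}, we have $Z(\bbF')\subseteq\setspan Z$.

Take $\bm E\in\bbF'\setminus\bbS^n_+$.
For $\bm z\in Z$, Lemma~\ref{lem:zero} and smoothness show that $\bm E\bm z\ne\bm0$ and $\bbK^*\cap\{\bm z\}^\perp=\bbR_+\bm E\bm z$.
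Hence $\bm A\bm z=\mu(\bm z)\bm E\bm z$ for a scalar $\mu(\bm z)$.
For $\bm z,\bm z'\in Z$, the condition $\bm z^\top\bm E\bm z'=0$ is equivalent to $\bbR_+\bm E\bm z=\bbR_+\bm E\bm z'$, so it defines an equivalence relation on $Z$.

If there is only one class, then $\bm z^\top\bm A\bm z'=0$ for all $\bm z,\bm z'\in Z$, and $\bm A[\cdot]$ vanishes on $\setspan Z$.
Otherwise, we use the identity $(\mu(\bm z)-\mu(\bm z'))\bm z^\top\bm E\bm z'=0$, which follows from the symmetry of $\bm A$ and $\bm E$.
It shows that $\mu$ takes equal values at inequivalent points, so $\mu$ is constant.
Then $\bm A[\cdot]=\mu\bm E[\cdot]$ on $\setspan Z$, and $\bm A$ vanishes on $Z(\bbF')$ because $\bm E$ does.
\end{proof}

\subsection{Facial exposedness of \texorpdfstring{$\CP(\bbK)$}{CP(K)}}
A small section of a positively curved hypersurface is, after rescaling, a sphere perturbed by a cubic form.
We therefore start with cubic forms on the unit sphere $S^2\subseteq\bbR^3$.
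Nonnegative cubics on $S^2$ were studied by Hildebrand~\cite{Hildebrand2022}.
The equation solved in the next proof has the form $\bar\zeta=R(\zeta)$ with $R$ rational of degree two, for which five is the largest possible number of solutions~\cite{KN2006}.
What we need is that five can be attained for \emph{every} admissible cubic part.

\begin{lemma}\label{lem:five}
Let $c$ be a cubic form on $\bbR^3$ that is not divisible by $\|\bm x\|^2$.
Then there is a quadratic polynomial $q$ such that the restriction of $c+q$ to $S^2$ is nonnegative, has exactly five zeros, and has a positive definite Hessian at each of them.
\end{lemma}

\begin{proof}
We first normalize $c$.
By Sylvester's theorem~\cite{Sylvester1876}, $c$ is a product of three nonzero real linear forms modulo $\|\bm x\|^2$.
(The six zeros of $c$ on the complex conic $\bm x^\top\bm x=0$ form three conjugate pairs, and each pair is cut out by a real line.)
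The assertion is unchanged if $c$ is multiplied by a nonzero constant, since the substitution $\bm x\mapsto-\bm x$ reverses its sign.
Hence, modulo quadratic polynomials on $S^2$, we may replace $c$ with
\begin{equation}
(1-\bm m_1^\top\bm x)(1-\bm m_2^\top\bm x)(1-\bm m_3^\top\bm x),\label{eq:three}
\end{equation}
where $\bm m_i\in S^2$, and we are free to replace any $\bm m_i$ with $-\bm m_i$.

Let $\zeta\in\bbC\cup\{\infty\}$ be a stereographic coordinate in which $\bm m_3$ is $\zeta=0$ and the antipodal map is $\zeta\mapsto-1/\bar\zeta$.
Put $s\coloneqq|\zeta|^2$.
We choose signs so that $\bm m_1,\bm m_2\ne\bm m_3$, and write their coordinates as $1/r_1$ and $1/r_2$ with $r_i\in\bbC$.
By the formula for the chordal distance, \eqref{eq:three} is a positive multiple of
\begin{equation*}
\frac{|\bar\zeta k(\zeta)|^2}{(1+s)^3},\qquad\text{where }k(\zeta)\coloneqq(1-r_1\zeta)(1-r_2\zeta)=1+\beta\zeta+\kappa\zeta^2.
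\end{equation*}
If $r_1r_2\ne0$, we can choose the signs so that $|r_1|,|r_2|\ge1$, and so that $r_1+r_2\ne0$ in the case $|r_1|=|r_2|=1$.
After a rotation of the $\zeta$-plane, one of the following holds:
\begin{equation*}
\text{(a) }\kappa>1;\qquad\text{(b) }\kappa=0,\ \beta\in\bbR;\qquad\text{(c) }\kappa=1,\ \beta\in\bbR\setminus\{0\}.
\end{equation*}

For $a,b\in\bbR$, we define
\begin{align*}
p(\zeta)&\coloneqq\bar\zeta-\kappa\zeta-\beta+(a+b\zeta)(1+s)\\
&\phantom{:}=\bar\zeta k(\zeta)+\bigl(a-\beta+(b-\kappa)\zeta\bigr)(1+s).
\end{align*}
The function $(|p|^2-|\bar\zeta k|^2)/(1+s)^3$ is a real-valued linear combination of the functions $\zeta^j\bar\zeta^l/(1+s)^2$ with $0\le j,l\le2$.
Each of these is a product of two of the functions $1/(1+s)$, $\zeta/(1+s)$, $\bar\zeta/(1+s)$, $s/(1+s)$, which are affine in $\bm x$.
Thus $|p|^2/(1+s)^3$ differs from a positive multiple of \eqref{eq:three} by a quadratic polynomial.
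Its value at $\zeta=\infty$ is $b^2$.
It therefore suffices to find $a$ and $b\ne0$ such that $p\colon\bbR^2\to\bbR^2$ has exactly five zeros, all with nonzero Jacobian.
We call such zeros regular.

In case (a), take $a=0$ and $b=\delta^2$ with $\delta>0$.
Then
\begin{equation*}
\delta\,p(\eta/\delta)=\bar\eta-\kappa\eta+\eta|\eta|^2+\delta^2\eta-\delta\beta.
\end{equation*}
For $\delta=0$, the right-hand side has real part $(|\eta|^2+1-\kappa)\operatorname{Re}\eta$ and imaginary part $(|\eta|^2-1-\kappa)\operatorname{Im}\eta$.
Its zeros are $0$, $\pm\sqrt{\kappa-1}$, and $\pm i\sqrt{\kappa+1}$, and all are regular.
The zeros stay in a bounded set for $0\le\delta\le1$, so there are exactly five, all regular, for small $\delta$.

In cases (b) and (c), take real numbers $\tau$ and $\sigma>\tau^2$, and put $a=\frac{\beta-2\tau}{1+\sigma}$ and $b=\frac{1+\kappa}{1+\sigma}$.
With $\xi\coloneqq\operatorname{Re}\zeta$, we have
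\begin{equation*}
p=\zeta U+V,\qquad U\coloneqq b(s-\sigma),\quad V\coloneqq2(\xi-\tau)+a(s-\sigma).
\end{equation*}
As $U$ and $V$ are real, the non-real zeros of $p$ are the two solutions $\tau\pm i\sqrt{\sigma-\tau^2}$ of $U=V=0$.
They are regular because $dp=\zeta\,dU+dV$ there and $dU$, $dV$ are independent.
At a real zero we have $U\ne0$, and the Jacobian is $U$ times the derivative of $p$ along the real axis.
It remains to arrange that the cubic polynomial
\begin{equation*}
(1+\sigma)p(\xi)=\bigl(\beta-2\tau+(1+\kappa)\xi\bigr)(\xi^2-\sigma)+2(1+\sigma)(\xi-\tau)
\end{equation*}
has three distinct real roots.
At the limiting value $\sigma=\tau^2$, it equals $\xi-\tau$ times
\begin{equation*}
(1+\kappa)\xi^2+\bigl(\beta-(1-\kappa)\tau\bigr)\xi+2+\beta\tau.
\end{equation*}
This factor takes the value $2k(\tau)$ at $\xi=\tau$, and its discriminant is
\begin{equation*}
\bigl(\beta-(1-\kappa)\tau\bigr)^2-4(1+\kappa)(2+\beta\tau).
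\end{equation*}
If $|\tau|$ is large and $\beta\tau\le0$, then $k(\tau)\ne0$ and the discriminant is positive in both cases.
The cubic then has three distinct real roots for $\sigma=\tau^2$, and hence also for slightly larger $\sigma$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $n\ge5$ and let $\bbK\subseteq\bbR^n$ be a proper cone with base $B$.
Suppose that some connected open subset of $\partial B$ is a $C^4$ hypersurface with positive curvature and does not lie in a quadric.
Then $\CP(\bbK)$ is not facially exposed, and $\ell_{\CP(\bbK)}\ge n+3$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:Berwald}, there are affine coordinates $(\bm x,y)\in\bbR^{n-2}\times\bbR$ in which, near the origin, $B$ is the epigraph of a $C^4$ function $f$ with Taylor polynomial $\|\bm x\|^2+c(\bm x)$ of order three, where the cubic form $c$ is not divisible by $\|\bm x\|^2$.
The same is true of the restriction of $c$ to some three-dimensional subspace.
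Otherwise, $c(\bm x)/\|\bm x\|^2$ would be linear on all such subspaces, and hence linear.
We let $\bm x$ range over such a subspace, identified with $\bbR^3$, and consider the sections
\begin{equation*}
B_\varepsilon\coloneqq\{\bm x\in\bbR^3\mid(\varepsilon\bm x,\varepsilon^2)\in B\}\qquad(\varepsilon>0\text{ small}).
\end{equation*}
On the ball $\|\bm x\|\le2$, write $\varepsilon^{-2}f(\varepsilon\bm x)=\|\bm x\|^2+\varepsilon g_\varepsilon(\bm x)$.
Then $g_\varepsilon\to c$ in $C^2$ as $\varepsilon\to0$.
The convex set $B_\varepsilon$ contains the origin and misses the sphere of radius $2$, so it is the subset of this ball on which $\|\bm x\|^2+\varepsilon g_\varepsilon(\bm x)\le1$.
By the implicit function theorem, $\partial B_\varepsilon=\{\varrho_\varepsilon(\bm x)\bm x\mid\bm x\in S^2\}$, where $\varrho_\varepsilon\to1$ in $C^2(S^2)$.

Let $q$ be given by Lemma~\ref{lem:five}, and let $\bm x_1,\dots,\bm x_5$ be the zeros of $c+q$ on $S^2$.
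No three of them are collinear, so any four can be covered by two planes that avoid the fifth.
Hence there are quadratic polynomials $q_j$ with $q_j(\bm x_i)=\delta_{ij}$.
For $\bm\theta\in\bbR^5$, put
\begin{equation*}
Q(\bm x)\coloneqq\frac{1-\|\bm x\|^2}\varepsilon+q(\bm x)+\sum_{j=1}^5\theta_jq_j(\bm x).
\end{equation*}
The first term equals $g_\varepsilon$ on $\partial B_\varepsilon$.
Therefore, $\varphi(\bm x)\coloneqq Q(\varrho_\varepsilon(\bm x)\bm x)$ tends to $c+q$ in $C^2(S^2)$ as $(\varepsilon,\bm\theta)\to(0,\bm0)$.

Choose small disjoint closed discs $N_i\subseteq S^2$ centered at $\bm x_i$ on which the Hessian of $c+q$ is positive definite.
For small $(\varepsilon,\bm\theta)$, the function $\varphi$ is positive outside these discs and has a unique minimizer on each $N_i$.
Let $\mu_i(\varepsilon,\bm\theta)$ be the minimum value and let $\bm x_i(\varepsilon,\bm\theta)$ be the corresponding point of $\partial B_\varepsilon$, which tends to $\bm x_i$.
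Since $\varphi$ is affine in $\bm\theta$ and the minimizer is unique, $\mu_i$ is differentiable in $\bm\theta$, with
\begin{equation*}
\frac{\partial\mu_i}{\partial\theta_j}=q_j(\bm x_i(\varepsilon,\bm\theta))\to\delta_{ij}.
\end{equation*}
Also, $\bm\mu(\varepsilon,\bm0)\to\bm0$.
Thus, for small $\varepsilon$, the map $\bm\theta\mapsto\bm\theta-\bm\mu(\varepsilon,\bm\theta)$ is a contraction of a fixed small ball.
At its fixed point, $Q$ is nonnegative on $\partial B_\varepsilon$ and has exactly five zeros there.
Moreover, for small $\varepsilon$, $Q$ is positive on $\|\bm x\|\le\frac12$ and strictly decreasing along rays in $\frac12\le\|\bm x\|\le2$.
Hence $Q>0$ on $\setint B_\varepsilon$.

Let $\bbW$ be the four-dimensional subspace spanned by this section of $B$.
It meets $\setint\bbK$, and $\bbK\cap\bbW$ is a smooth cone in $\bbW$.
The polynomial $Q$ exposes a face of $\CP(\bbK\cap\bbW)$ generated by five rank-one matrices.
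They are linearly independent, because the matrix $(q_j(\bm x_i(\varepsilon,\bm\theta)))$ is close to the identity.
This simplicial face has a chain of six faces, so $\ell_{\CP(\bbK\cap\bbW)}\ge7$.
Lemma~\ref{lem:section} gives $\ell_{\CP(\bbK)}\ge n+3$.
On the other hand, Proposition~\ref{prop:exposed} bounds chains of exposed faces of $\CP(\bbK\cap\bbW)$ by $6$.
Thus $\CP(\bbK\cap\bbW)$ has a non-exposed face, which is also a non-exposed face of $\CP(\bbK)$.
\end{proof}

Recall that a cone is \emph{spectrahedral} if it is the preimage of a positive semidefinite cone under a linear map.

\begin{theorem}\label{thm:rigid}
For a round cone $\bbK\subseteq\bbR^n$ with $n\ge5$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\bbK$ is ellipsoidal.
\item $\CP(\bbK)$ is spectrahedral.
\item $\CP(\bbK)$ is facially exposed.
\item $\ell_{\CP(\bbK)}=\ell_{\COP(\bbK)}$.
\end{enumerate}
\end{theorem}

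\begin{proof}
By \eqref{eq:S}, (i) implies (ii), and (ii) implies (iii) by \cite[Corollary~1]{RG1995}.
Since $\ell_{\CP(\bbL^n)}=n+2$~\cite[Section~4.3]{NL2025}, Theorem~\ref{thm:length} shows that (i) implies (iv).
If (i) fails, then Proposition~\ref{prop:local} applies to the whole of $\partial B$, so (iii) and (iv) fail.
\end{proof}

Nishijima~\cite{Nishijima2026} found that (ii) and (iii) are also equivalent for symmetric cones.
The only symmetric cones that are round are the ellipsoidal ones.

\subsection{The length of a longest chain of faces of \texorpdfstring{$\CP(\bbK)$}{CP(K)}}
We now allow $\bbK$ to have singular boundary points.
The next lemma says that short chains force zero sets to be cut out by quadrics.
It is in the spirit of the theory of rank-one generated spectrahedral cones~\cite{Hildebrand2016}.

\begin{lemma}\label{lem:closed}
Let $\bbK\subseteq\bbR^n$ be a proper cone with $\ell_{\CP(\bbK)}=n+2$, and let $\bbW$ be a subspace that meets $\setint\bbK$.
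Suppose that a nonzero quadratic form on $\bbW$ is nonnegative on $\bbK\cap\bbW$ and that its zero set $Z$ in $\bbK\cap\bbW$ spans $\bbW$.
If all quadratic forms vanishing on $Z$ vanish at a point $\bm x\in\bbW$, then $\bm x\in Z\cup(-Z)$.
\end{lemma}

\begin{proof}
The assumption on $\bm x$ means that $\bm x^{\otimes2}\in\setspan\CP(Z)$.
Suppose that $\bm x\notin Z\cup(-Z)$, so that $\bm x^{\otimes2}\notin\CP(Z)$.
A matrix $\bm M\in\ri\CP(Z)$ has range $\bbW$.
The segment from $\bm M$ to $\bm x^{\otimes2}$ meets the relative boundary of $\CP(Z)$ before its endpoint, hence at a matrix that also has range $\bbW$.
This matrix lies in a proper face $\CP(Z')$ of $\CP(Z)$, and $Z'$ spans $\bbW$.
Since $\CP(Z')\subsetneq\CP(Z)\subsetneq\CP(\bbK\cap\bbW)$, Lemma~\ref{lem:section} yields $\ell_{\CP(\bbK\cap\bbW)}\ge\dim\bbW+3$ and then $\ell_{\CP(\bbK)}\ge n+3$, a contradiction.
\end{proof}

We call a quadric \emph{Lorentzian} if its homogenized equation is congruent to $\pm\bm J_n$.
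Such a quadric is nonsingular and contains no line, and each of its nonempty open subsets is Zariski dense in it.
A quadric that contains a piece of positively curved hypersurface is Lorentzian.
Indeed, at a nonsingular point $\bm z$ of that piece, the homogenized form is semidefinite on the tangent hyperplane, with kernel $\bbR\bm z$.

\begin{theorem}\label{thm:min}
Every proper cone $\bbK\subseteq\bbR^n$ satisfies $\ell_{\CP(\bbK)}\ge n+2$.
If $n\ge5$ and $\bbK$ is round or semialgebraic, then equality holds if and only if $\bbK$ is ellipsoidal.
\end{theorem}

\begin{proof}
A two-dimensional section through $\setint\bbK$ is isomorphic to $\bbR^2_+$.
The nonnegative diagonal matrices form a two-dimensional face of $\CP(\bbR^2_+)$, so $\ell_{\CP(\bbR^2_+)}=4$, and Lemma~\ref{lem:section} gives the inequality.
In view of Theorems~\ref{thm:length} and~\ref{thm:rigid}, it remains to show that a semialgebraic $\bbK$ with $\ell_{\CP(\bbK)}=n+2$ is ellipsoidal.
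Let $B$ be its base.

First, we show that $B$ is strictly convex.
Otherwise, some planar section of $B$ through an interior point has an edge.
Let $t$ be an affine function on that plane which vanishes on the edge and maps the section onto $[0,1]$.
The zero set of $t(1-t)$ in the section affinely spans the plane, and every quadric containing it contains the line through the edge.
By Lemma~\ref{lem:closed}, this line lies in $B$, which is impossible.

Second, we show that finitely many Lorentzian quadrics cover $\partial B$.
Decompose $\partial B$ into finitely many connected analytic semialgebraic manifolds~\cite[Proposition~2.9.10]{BCR1998}.
Those of dimension $n-2$ are open in $\partial B$, and their union is dense.
On each of them, the Gauss map is injective by strict convexity, so the curvature is positive somewhere.
By Proposition~\ref{prop:local}, a neighborhood of such a point lies in a quadric, and by analyticity so does the whole manifold.

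Finally, suppose that no single quadric contains $\partial B$.
Take a semialgebraic triangulation of $\partial B$ compatible with the covering quadrics~\cite[Theorem~9.2.1]{BCR1998}.
As $\partial B$ is a connected manifold, there are two simplices of dimension $n-2$ that share a facet $\Gamma$ and lie in distinct quadrics $\{g_1=0\}$ and $\{g_2=0\}$.
Near a point $\bm p$ in the interior of $\Gamma$, write $B$ as the epigraph of a convex function $f$ on an open subset of $\bbR^{n-2}$.
The tangent hyperplanes of the two quadrics at $\bm p$ support $B$, so near $\bm p$ the quadrics are graphs of analytic functions $f_1$ and $f_2$.
If $\bm p$ is generic in $\Gamma$, then locally
\begin{equation*}
f=f_1\text{ on }\{t\le0\},\qquad f=f_2\text{ on }\{t\ge0\},\qquad f_2-f_1=t^kv,
\end{equation*}
where $k\ge1$, the functions $t$ and $v$ are analytic, and neither $\nabla t$ nor $v$ vanishes.

We claim that $k\le2$.
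Take two points of $\Gamma$ near $\bm p$ and a third point with $g_1=0$ and $g_2\ne0$.
The plane through them meets $\{g_1=0\}$ in a nonsingular conic.
In a quadratic parametrization of this conic, $g_2$ is a nonzero binary quartic with two zeros of order at least $k$.
Hence $2k\le4$.

If $k=1$, the convexity of $f$ forces $v>0$.
If $k=2$, we can achieve $v>0$ by interchanging the two quadrics.
Thus, after a choice of sign, $g_1\ge0$ on $B$ near $\bm p$, and $g_1$ vanishes on the part of $\partial B$ where $t<0$ and is positive on the part where $t>0$.
Translate a supporting hyperplane at $\bm p$ slightly into $B$, and call the result $H$.
By strict convexity, $B\cap H$ is close to $\bm p$ and meets both parts.
The zero set of $g_1$ in $B\cap H$ contains an open piece of the quadric $\Sigma\coloneqq\{g_1=0\}\cap H$, which is therefore Lorentzian in $H$.
Lemma~\ref{lem:closed} shows that $\Sigma\subseteq B\cap H$, so $\Sigma$ is an ellipsoid.
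Since $g_1$ changes sign across $\Sigma$ and is nonnegative on $B\cap H$, the ellipsoid $\Sigma$ lies in the relative boundary of $B\cap H$, and hence equals it.
This contradicts the positivity of $g_1$ on the part where $t>0$.
\end{proof}

\section{Examples and limits of the results}\label{sec:ext}
We first show that Theorem~\ref{thm:length} covers cones for which $\CP(\bbK)$ has chains of the largest possible length.
The construction uses bodies with many contact points with a circumscribed ball, as in Gruber's work on minimal ellipsoids~\cite{Gruber1988}.

\begin{example}
Let $\psi\ge0$ be a polynomial on $\bbR^{n-1}$ and let $B\coloneqq\{\bm u\mid\|\bm u\|^2+\varepsilon\psi(\bm u)\le1\}$.
For small $\varepsilon>0$, the cone $\bbK$ over $B$ is round and arbitrarily close to $\bbL^n$.
The matrix $\bm J_n$ is copositive over $\bbK$, and its zeros in $B$ are the zeros of $\psi$ on the unit sphere.

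The quadratic polynomials on the sphere form a space of dimension $T_n-1$.
Choose $T_n-1$ points $\bm u_i$ of the sphere that impose independent conditions on them, and let $\psi\coloneqq\prod_i\|\bm u-\bm u_i\|^2$.
Then $\bm J_n$ exposes a simplicial face of $\CP(\bbK)$ of dimension $T_n-1$.
Therefore,
\begin{equation*}
\ell_{\CP(\bbK)}=T_n+1,\qquad\text{whereas}\qquad\ell_{\COP(\bbK)}=n+2.
\end{equation*}
If instead $\psi\coloneqq\sum_i(u_i^2-\frac1{n-1})^2$, then $\bm J_n$ exposes a face isomorphic to the cone over the cut polytope of the complete graph on $n$ vertices.
By \cite{LRS2015}, these cones $\CP(\bbK)$ have no semidefinite representation of polynomial size.
\end{example}

Since Proposition~\ref{prop:local} is local, it also applies to many cones that are not round.

\begin{example}
Let $\bbK\subseteq\bbR^n$ be the $p$-cone, whose base is the unit ball of the $p$-norm, where $1<p<\infty$ and $p\ne2$.
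The part of the unit sphere in the open positive orthant is analytic and positively curved.
It does not lie in a Lorentzian quadric, because at the point $(1,0,\dots,0)$ of its closure it leaves its tangent hyperplane with order $p$ rather than $2$.
Hence, for $n\ge5$, the cone $\CP(\bbK)$ is not facially exposed and $\ell_{\CP(\bbK)}\ge n+3$.
By Proposition~\ref{prop:exposed}, its chains of exposed faces still have length at most $n+2$.
\end{example}

The remaining two examples concern our hypotheses.
The first shows that $C^4$ cannot be replaced with $C^2$ in Theorem~\ref{thm:length}.

\begin{example}
Let $n=3$, and let $B$ have a $C^2$ boundary of positive curvature and coincide with $\{y\ge x^2+|x|^3\}$ near the origin.
A quadratic polynomial that is nonnegative on $B$ and vanishes at the origin has the form $\lambda y+\alpha x^2+\beta xy+\gamma y^2$ with $\lambda\ge0$.
On $\partial B$, it equals $(\lambda+\alpha)x^2+\lambda|x|^3+\beta x^3+O(x^4)$.
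Starting from the face formed by these polynomials, we therefore obtain further faces by imposing successively $\lambda+\alpha=0$, $\lambda+\beta=0$, $\lambda=0$, and $\gamma=0$.

Near the origin in $B$, we have $y(1-|x|)-x^2\ge-x^4\ge-y^2$, and elsewhere in $B$ the function $y$ is bounded away from zero.
Thus, for large $\gamma$, the polynomials
\begin{equation*}
x^2,\qquad y-x^2+\gamma y^2,\qquad y-x^2-xy+\gamma y^2,\qquad y^2
\end{equation*}
are nonnegative on $B$, and they show that each of the four steps is strict.
Hence $\ell_{\COP(\bbK)}\ge6=n+3$.
\end{example}

The second shows that Theorems~\ref{thm:rigid} and~\ref{thm:min} need a restriction on the dimension.

\begin{example}
Let $n=3$, and let $B$ be bounded by the oval of the irreducible cubic curve $x^2+y^2+\varepsilon x^3=1$, where $\varepsilon>0$ is small.
The cone $\bbK$ is round and not ellipsoidal.
By B\'ezout's theorem, a circumscribed conic touches $B$ at no more than three points.
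A copositive matrix with an interior zero is positive semidefinite.
Hence each proper exposed face of $\CP(\bbK)$ is simplicial of dimension at most $3$ or is isomorphic to $\CP(\bbR^2_+)$, and $\ell_{\CP(\bbK)}=5=n+2$.
Each nonzero proper subface of such a face is generated by one point of $B$ or by two points of $\partial B$.
The former is exposed by a positive semidefinite matrix, and the latter by the product of the equations of the two tangent lines.
Thus $\CP(\bbK)$ is facially exposed.
\end{example}

We do not know whether Theorems~\ref{thm:rigid} and~\ref{thm:min} hold for $n=4$, or whether the equality case of Theorem~\ref{thm:min} holds for cones that are neither round nor semialgebraic.

\appendix
\section{Hypersurfaces with vanishing cubic form}\label{apdx}
The following lemma is the theorem of Maschke, Pick, and Berwald from affine differential geometry; see \cite[Chapter~II]{NS1994}.
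It is usually stated for $C^\infty$ hypersurfaces, so we include a proof that uses only four derivatives.

\begin{lemma}\label{lem:Berwald}
Let $M\subseteq\bbR^{m+1}$, $m\ge2$, be a connected $C^4$ hypersurface with positive curvature.
Suppose that, whenever $M$ is written locally as the graph of a function $f$, the cubic term of the Taylor expansion of $f$ at each point is divisible by the quadratic term.
Then $M$ lies in a quadric.
\end{lemma}

\begin{proof}
A quadric containing an open piece of $M$ is Lorentzian and is determined by that piece, so it suffices to argue locally.
Subscripts on $f$ denote partial derivatives.
The assumption says that
\begin{equation}
f_{ijk}=f_{ij}\omega_k+f_{ik}\omega_j+f_{jk}\omega_i\label{eq:omega}
\end{equation}
for some functions $\omega_k$.
Contracting with the inverse Hessian shows that they are $C^1$.
Put $\Omega_{kl}\coloneqq\partial_l\omega_k-\omega_k\omega_l$.
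Differentiating \eqref{eq:omega} and substituting \eqref{eq:omega} into the result, we obtain
\begin{align*}
f_{ijkl}={}&f_{ij}\Omega_{kl}+f_{ik}\Omega_{jl}+f_{jk}\Omega_{il}\\
&+2(f_{ij}\omega_k\omega_l+f_{ik}\omega_j\omega_l+f_{jk}\omega_i\omega_l+f_{il}\omega_j\omega_k+f_{jl}\omega_i\omega_k+f_{kl}\omega_i\omega_j).
\end{align*}
Hence the sum of the first three terms is symmetric in all four indices.
At a given point, choose linear coordinates in which $\nabla^2f$ is a multiple of the identity.
For $k\ne l$, comparing the indices $kkkl$ and $kklk$ gives $3\Omega_{kl}=\Omega_{lk}$, so $\Omega_{kl}=0$.
Comparing $kkll$ and $llkk$ gives $\Omega_{kk}=\Omega_{ll}$.
Thus $\Omega$ is a scalar multiple of $\nabla^2f$ at each point.

In particular, $\partial_l\omega_k$ is symmetric, so locally $\bm\omega=-\nabla\log v$ for a positive $C^2$ function $v$.
Then $\nabla^2v=-v\Omega=\tau\nabla^2f$ for a scalar function $\tau$.
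In the local coordinates $\bm\xi=\nabla f$, the map $\nabla v$ has Jacobian $\tau\bm I$.
Its $k$th component therefore depends only on $\xi_k$, and so does $\tau$.
Since $m\ge2$, the function $\tau$ is constant, and $v=\tau f+a$ for an affine function $a$.

Along any line, \eqref{eq:omega} reads $vf'''+3v'f''=0$, and the left-hand side is the third derivative of $\frac\tau2f^2+af$.
Hence $\frac\tau2f^2+af$ is a quadratic polynomial $q$.
The graph of $f$ lies in the zero set of $\frac\tau2y^2+a(\bm x)y-q(\bm x)$, and this polynomial is nonzero because $v>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Barvinok1995} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.
\bibitem{BCR1998} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Burer2009} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120:479--495, 2009.
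\bibitem{Dickinson2011} P.~J.~C. Dickinson. Geometry of the copositive and completely positive cones. \emph{J. Math. Anal. Appl.}, 380:377--395, 2011.
\bibitem{DH2016} P.~J.~C. Dickinson and R.~Hildebrand. Considering copositivity locally. \emph{J. Math. Anal. Appl.}, 437:1184--1195, 2016.
\bibitem{Glaeser1963} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13:203--210, 1963.
\bibitem{Gruber1988} P.~M. Gruber. Minimal ellipsoids and their duals. \emph{Rend. Circ. Mat. Palermo}, 37:35--64, 1988.
\bibitem{Hildebrand2016} R.~Hildebrand. Spectrahedral cones generated by rank 1 matrices. \emph{J. Global Optim.}, 64:349--397, 2016.
\bibitem{Hildebrand2022} R.~Hildebrand. Semi-definite representations for sets of cubics on the two-dimensional sphere. \emph{J. Optim. Theory Appl.}, 195, 2022.
\bibitem{IL2017} M.~Ito and B.~F. Louren\c{c}o. A bound on the Carath\'eodory number. arXiv:1608.07170.
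\bibitem{KN2006} D.~Khavinson and G.~Neumann. On the number of zeros of certain rational harmonic functions. \emph{Proc. Amer. Math. Soc.}, 134:1077--1085, 2006.
\bibitem{LRS2015} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. 47th ACM Symposium on Theory of Computing}, 2015.
\bibitem{LMT2018} B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya. Facial reduction and partial polyhedrality. \emph{SIAM J. Optim.}, 28:2304--2326, 2018.
\bibitem{Nishijima2024} M.~Nishijima. On the longest chain of faces of the completely positive and copositive cones. arXiv:2305.13640.
\bibitem{Nishijima2026} M.~Nishijima. Classification of facial exposedness of completely positive cones over symmetric cones. arXiv:2608.27062.
\bibitem{NL2024} M.~Nishijima and B.~F. Louren\c{c}o. Non-facial exposedness of copositive cones over symmetric cones. arXiv:2402.12964.
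\bibitem{NL2025} M.~Nishijima and B.~F. Louren\c{c}o. Facial structure of copositive and completely positive cones over a second-order cone. arXiv:2502.04006.
\bibitem{NS1994} K.~Nomizu and T.~Sasaki. \emph{Affine Differential Geometry}. Cambridge University Press, 1994.
\bibitem{Pataki1998} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.
\bibitem{RG1995} M.~Ramana and A.~J. Goldman. Some geometric results in semidefinite programming. \emph{J. Global Optim.}, 7:33--50, 1995.
\bibitem{Saunderson2020} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.
\bibitem{SZ2003} J.~F. Sturm and S.~Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.}, 28:246--267, 2003.
\bibitem{Sylvester1876} J.~J. Sylvester. Note on spherical harmonics. \emph{Philos. Mag.}, 2:291--307, 1876.
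\end{thebibliography}

\section*{Correction to Theorem~\ref{thm:rays}(iii)}
The last sentence of Theorem~\ref{thm:rays}(iii) claims more than its proof establishes, and should read: \emph{Moreover, $\bm A$ is a sum of at most $n+1$ generators of extreme rays, and of at most $n$ if $\bm A\in\partial\COP(\bbK)$.}
The following argument replaces everything in that proof after the construction of the decomposition $\bm A=\bm S+\bm E$.

If $\bm A\in\partial\COP(\bbK)$, then $\bm A$ has a zero $\bm z\ne\bm0$, and $\bm S\bm z=\bm0$.
Hence $\bm S$ is a sum of at most $n-1$ matrices $\bm a^{\otimes2}$ with $\bm a^\top\bm z=0$, and each of them is extreme by (i).
Together with $\bm E$, this gives at most $n$ terms.
If $\bm A\in\setint\COP(\bbK)$, subtracting a suitable positive multiple of any generator of an extreme ray gives a boundary point, because $\COP(\bbK)$ is pointed.
This gives at most $n+1$ terms.
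The decomposition $\bm A=\bm S+\bm E$ is unaffected, and no other result of the paper uses this count.

\end{document}
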